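# Training Two-Layer ReLU Networks with Fixed Weight Decay in Fully Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a fully polynomial-time approximation scheme for training two-layer ReLU networks of unbounded width, with unpenalized biases, at any fixed weight decay $\lambda>0$. The inputs are a polynomial-size sample from an unknown isotropic strongly log-concave distribution on $\mathbb R^d$, such as the standard Gaussian. The labels may be chosen adversarially. For the logistic, hinge and absolute losses, the algorithm comes within $\epsilon$ of the global optimum in time $\mathrm{poly}(n)\,(d/\epsilon)^{\tilde O(1/\lambda^2)}$. For the square loss the exponent is $\tilde O(1/\lambda^4)$. The algorithm also certifies its answer: on arbitrary data it may reject, but it never returns a network that is more than $\epsilon$ from optimal. Earlier methods take time exponential in $d$ or $1/\epsilon$, lose an approximation factor, or restrict the labels.

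We complement this with two statistical query lower bounds under Gaussian inputs. For the logistic loss, the exponent $1/\lambda^2$ is optimal up to logarithmic factors. If the biases are removed, no fully polynomial scheme exists even at $\lambda=1/20$.

## 1 Introduction

Fitting a two-layer ReLU network with weight decay is a standard test case for the theory of neural network training. Given a sample $S=((x_i,y_i))_{i\le n}$ and a convex loss $\ell$, the task is to minimize

$$J_S(f)=\frac1n\sum_{i=1}^n\ell(f(x_i),y_i)+\frac\lambda2\sum_{j}\big(a_j^2+\|w_j\|^2\big),\qquad f(x)=c+\sum_{j}a_j(\langle w_j,x\rangle+b_j)_+ .\tag{1.1}$$

As is customary, the weights are penalized and the biases are not [SESS19, OWSS20]. We write $\mathsf{opt}(S)$ for the infimum over networks of all widths.

Once the width is unrestricted, the problem is convex, but infinite-dimensional [BLV+05]. Its difficulty lies in one nonconvex step: finding the neuron most correlated with the current residual. Bach [Bac17] studied this step and left open whether it can be relaxed well enough to give polynomial-time learning. Later work gave exact algorithms that are exponential in the dimension [PE20], worst-case hardness of approximation [WP23], and an $O(\sqrt{\log n})$-approximation on Gaussian inputs [KP24].

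We study the distribution-specific form of the problem at fixed regularization. If $\lambda$ is fixed, the inputs are Gaussian and the labels are arbitrary, can (1.1) be minimized to accuracy $\epsilon$ in time $\mathrm{poly}(d,1/\epsilon)$? One might expect not. Without the penalty, fitting even one ReLU to arbitrary labels under Gaussian inputs has statistical query complexity $d^{(1/\epsilon)^{\Omega(1)}}$ [DKZ20, GGK20].

**Our contributions.** We show that the answer is yes. The exponent of the running time need only depend on $\lambda$, however small $\epsilon$ is.

**Theorem 1.1** (Formally stated as Theorem 5.1). *Let $\ell$ be the logistic, hinge or absolute loss. There is an algorithm that, on any sample $S$, runs in time $\mathrm{poly}(n)(d/\epsilon)^{\tilde O(1/\lambda^2)}$ and either rejects or outputs a network with $J_S(f)\le\mathsf{opt}(S)+\epsilon$. If the inputs are $n\ge d^{\tilde O(1/\lambda^2)}/\epsilon^2$ independent draws from an isotropic strongly log-concave distribution, then with high probability it does not reject for any choice of labels. The same holds for the square loss with $\lambda^4$ in place of $\lambda^2$.*

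The algorithm does not know the input distribution. It also minimizes the population objective (Corollary 5.2), and for the square loss it achieves approximation ratio $1+\epsilon$ (Remark 5.3). To our knowledge, no fully polynomial guarantee for (1.1) with arbitrary labels was known, even for the standard Gaussian.

Our second result shows that both the exponent and the biases are needed.

**Theorem 1.2** (Formally stated as Theorem 6.1). *Consider the population objective with Gaussian inputs and the logistic or square loss. Statistical query algorithms need complexity $(1/\epsilon)^{\Omega(1/\lambda^2)}$, already in dimension $O(1/\lambda^2)$. For networks without biases and $\lambda=1/20$, they need complexity $(1/\epsilon)^{\Omega(d)}$ as $\epsilon\to0$.*

The algorithm is polynomial only for fixed $\lambda$. It therefore does not answer Bach's question in its distribution-free form with vanishing regularization. For the square loss, a gap remains between the exponents $1/\lambda^2$ and $1/\lambda^4$.

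**Our techniques.** Methods based on polynomial approximation need degree $\mathrm{poly}(1/\epsilon)$ to reach accuracy $\epsilon$. We use one fixed degree at $O_\lambda(\log(1/\epsilon))$ successive scales. Given a candidate within distance $\delta$ of the best neuron, we examine a band of width about $\delta$ around the candidate's hyperplane. Low-degree statistics of this band give $\mathrm{poly}(1/\lambda)$ moves, one of which shrinks the distance bound by a factor depending only on $\lambda$. Trying all of them produces a search tree of polynomial size. Every property of the data used in the analysis concerns a known hyperplane and can be tested, which gives the certificate.

### 1.1 Related work

*Training with weight decay.* Pilanci and Ergen [PE20] reformulate the problem as a finite convex program whose size is exponential in the rank of the data. Wang and Pilanci [WP23] prove NP-hardness of a small constant relative error, and give algorithms under geometric conditions relating the labels to the inputs. Kim and Pilanci [KP24] obtain ratio $O(\sqrt{\log n})$ for the square loss on Gaussian inputs. Their networks have no biases and they take $n$ proportional to $d$, so their result and ours cover different regimes.

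Mean-field analyses give asymptotic convergence [CB18], or rates for an objective with an added entropy term [NWS22]. For inputs of unit norm, [GKKT17] solve an improper version of Bach's subproblem in time $2^{O(1/\epsilon)}\mathrm{poly}(d)$.

*Learning under Gaussian inputs.* Many algorithms assume that a teacher network generates the labels; see [CKM21], and [DDWZ26, Zhe26] for recent polynomial-time results on positive networks. With arbitrary labels, the polynomial-time guarantees of [DGK+20, Zhe26] lose a multiplicative factor. The proper learners of [DKK+21, TV26] achieve error $\mathsf{opt}+\epsilon$ for a ReLU and for functions of halfspaces, with $\mathrm{poly}(1/\epsilon)$ in the exponent.

*Ideas we use.* Localizing to a band around a candidate is a standard tool for learning halfspaces [ABL17]. In the testable learning model of [RV23], Gollakota, Klivans, Stavropoulos and Vasilyan [GKSV23a] showed that constant-degree moment tests inside such a band, and inside parallel strips, give error bounds proportional to the band's width. Sum-of-squares tests that accept a whole family of distributions appear in [GKSV23b]. Our tests follow these two works and rely on the certificates of [DHPT24].

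From [DKK+21] we take two ideas: finding directions from the gradient outer product of a polynomial, and averaging an irrelevant direction into the threshold. We obtain our polynomial from a Poincaré inequality and Riesz representation, as in the construction of Stein kernels in [CFP19]. The lower bounds use high-frequency ridge functions, as in [SVWX17, Sha18].

### 1.2 Technical overview

The conditional gradient method reduces training to maximizing $F(u,b)=\mathbb E_S[r\,(\langle u,x\rangle+b)_+]$ over unit vectors $u$ and real $b$, where $r$ is a residual. Let $(u^*,b^*)$ attain the maximum $\Lambda$. We need a nearly exact maximizer, but only when $\Lambda\ge\lambda$, since a weaker neuron does not pay for its penalty.

Suppose we know $(w,b)$ within distance $\delta$ of $(u^*,b^*)$, and write $u^*=w+\delta v$. The optimal preactivation is $\langle w,x\rangle+b^*+\delta\langle v,x\rangle$. Replace $\langle v,x\rangle$ by an independent copy $Z$, drawn from its distribution in the band. The result is a neuron with weight $w$ and random bias $b^*+\delta Z$. Because biases are free, its correlation is at most $\Lambda\|w\|$. If $v$ is orthogonal to $w$, then $\|w\|\le1-\delta^2\|v\|^2/2$, so the replacement loses at least $\lambda\delta^2\|v\|^2/2$.

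Outside the band, the ReLU is essentially linear, and the loss there is described by a few known vectors. The band has mass about $\delta$, and the preactivation in it has size about $\delta$, so its natural scale is also $\delta^2$. Hence, if $v$ is not small and is nearly orthogonal to the known vectors, then $\langle v,x\rangle$ must depend on the pair $(r,\langle w,x\rangle)$ inside the band. The strength of this dependence is about $\lambda$, *whatever the value of $\delta$*.

Polynomials of degree $\tilde O(1/\lambda^2)$ detect such a dependence. A Poincaré inequality on the band shows that only $\mathrm{poly}(1/\lambda)$ directions can account for it, and that one of them has inner product $\tilde\Omega(\lambda)$ with $v$. Moving in that direction reduces $\delta$ by a factor $1-\tilde\Omega(\lambda^2)$. So the search has depth $\tilde O(\lambda^{-2})\log(1/\epsilon)$.

## 2 Preliminaries

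**Notation and setup.** We assume $d\ge2$ and $\lambda,\epsilon\in(0,1/2]$. The notation $\tilde O$ hides powers of $\log(2/\lambda)$. We write $\mathbb E_S$ and $\mathbb P_S$ for averages over the sample, and view a vector $r\in\mathbb R^n$ as a function on the sample. For polynomials, $[q,q']=\sum_\alpha q_\alpha\overline{q'_\alpha}$ is the inner product of the coefficient vectors.

The *Lipschitz losses* are $\log(1+e^{-yt})$ and $(1-yt)_+$ with $y\in\{\pm1\}$, and $|t-y|$ with $|y|\le1$. The *square loss* is $(t-y)^2/2$ with $|y|\le1$.

Let $R(f)=\sum_j|a_j|\|w_j\|$. Rescaling each unit so that $|a_j|=\|w_j\|$ preserves the function and minimizes the penalty. (Units with $w_j=0$ are absorbed into $c$.) We therefore work with

$$J_S(f)=\mathbb E_S[\ell(f(x),y)]+\lambda R(f).$$

For a distribution $D$ on labeled examples, $J_D$ and $\mathsf{opt}(D)$ are defined in the same way. Running times count operations on real numbers, with elementary functions and eigendecompositions treated as exact. Semidefinite programs are solved only approximately.

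**Definition 2.1.** A distribution on $\mathbb R^d$ is *$\kappa$-strongly log-concave* if it has density $e^{-V}$, where $V(x)-\|x\|^2/(2\kappa^2)$ is convex and may take the value $+\infty$. It is *isotropic* if it has mean $0$ and covariance $I$.

We fix $\kappa$ throughout, and hidden constants may depend on it. We use the following known results.

**Fact 2.2** (see [BL76, SW14, LV07]). Strong log-concavity, with the same $\kappa$, is preserved by orthogonal projection and by conditioning on a convex set. It implies the Poincaré inequality $\mathrm{Var}(q)\le\kappa^2\,\mathbb E\|\nabla q\|^2$. An isotropic log-concave density on $\mathbb R^2$ is bounded by an absolute constant.

**Fact 2.3** ([DHPT24, Theorem 1.6]). Let $X$ be centered, with $(\mathbb E|\langle v,X\rangle|^m)^{1/m}\le\sigma\sqrt m\,\|v\|$ for all $v$ and all $m\ge1$. Then for every even $m$, the polynomial $(C\sigma\sqrt m)^m\|v\|^m-\mathbb E\langle v,X\rangle^m$ is a sum of squares in $v$, where $C$ is an absolute constant.

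**Fact 2.4** ([VW96, Theorems 2.6.7 and 2.14.1]). For a VC-subgraph class of index $V$ with envelope $G$, and $n$ independent samples, $\mathbb E\sup_g|\mathbb E_Sg-\mathbb Eg|\le C\sqrt{V/n}\,\|G\|_{L^2}$.

## 3 Testing the sample near a candidate neuron

This section defines the properties of the data that the algorithm checks. Let $K=K(\kappa)$ be the constant of Proposition 3.2 below. Let $L$ be the least even integer at least $C_*\log(2/\lambda)$, where $C_*$ is sufficiently large in terms of $K$. Set

$$N=\lceil L^3/\lambda\rceil,\qquad k=N^2,\qquad \rho=\lambda/L^4 .\tag{3.1}$$

The letter $C$ denotes constants that depend on $K$ but not on $C_*$, and may change from line to line.

**Definition 3.1.** A *node* is a triple $(w,b,\delta)\in\mathbb R^d\times\mathbb R\times(0,2]$ with $\|w\|\ge1-\delta$. Its rescaled preactivation, *strips* and *band* are

$$s(x)=\frac{\langle w,x\rangle+b}{\delta},\qquad I_j=\{j\le s<j+1\}\quad(j\in\mathbb Z),\qquad B=\{-L\le s<L\}.$$

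The band is *heavy* if $\mathbb P_S[B]\ge e^{-L}\delta$. The node is *regular* if the following hold.

- **(P0)** $\mathbb E_S[xx^\top]\preceq2I$.
- **(P1)** For every $j$, every unit vector $v$, and every even $m$ with $0\le m\le2k$ (taking $0^0=1$),
$$\mathbb E_S[\mathbf 1_{I_j}\langle v,x\rangle^m]\le K\delta\,(Km)^{m/2}.$$
- **(P2)** If $B$ is heavy, then every real polynomial $q$ of degree at most $k$ satisfies
$$\min_c\mathbb E_S[\mathbf 1_B|q-c|^2]\le K\,\mathbb E_S[\mathbf 1_B\|\nabla q\|^2]+e^{-k}\delta\,[q,q].$$

Property (P2) extends to complex polynomials by adding the inequalities for the real and imaginary parts.

**Proposition 3.2.** *There is a constant $K=K(\kappa)$ and a tester that takes $S$, $\lambda$ and a node, runs in time $\mathrm{poly}(n,(dk)^k,1/\delta)$, and accepts only if the node is regular.*

*Suppose the inputs are $n\ge(dk)^{O(k)}/\delta_0^2$ independent draws from an isotropic $\kappa$-strongly log-concave distribution, where $\delta_0\in(0,1]$. Then with probability at least $0.99$, the tester accepts every node with $\delta\ge\delta_0$ simultaneously.*

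The proof is in Appendix A. Because acceptance is simultaneous, the nodes may depend on the sample and its labels in any way.

## 4 Finding the most correlated neuron

In this section we solve the nonconvex step. Call $r\in\mathbb R^n$ *tame* if $\mathbb E_S[r]=0$ and there is a distribution $\pi$ on unit vectors such that $|r_i|\le1+\mathbb E_{u\sim\pi}|\langle u,x_i\rangle|$ for all $i$. For tame $r$, define

$$F(w,b)=\mathbb E_S[r\,(\langle w,x\rangle+b)_+],\qquad\Lambda=\sup_{\|u\|=1,\ b\in\mathbb R}F(u,b).$$

**Theorem 4.1** (Neuron search). *Given $S$, a tame $r$, $\lambda$ and $\epsilon$, Algorithm 1 runs in time $\mathrm{poly}(n)(d/\epsilon)^{\tilde O(1/\lambda^2)}$. It either rejects or outputs $(u,b)$ with $\|u\|=1$.*

*(a) If it does not reject and $\Lambda\ge\lambda$, then $F(u,b)\ge\Lambda-\epsilon$.*

*(b) If the inputs are $n\ge d^{\tilde O(1/\lambda^2)}/\epsilon^2$ independent draws from an isotropic $\kappa$-strongly log-concave distribution, then with probability at least $0.99$ it does not reject for any tame $r$.*

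We first define the directions explored at a node $(w,b,\delta)$. Let $x'$ be a uniformly random sample point in $B$ if $B$ is heavy, and let $x'=0$ otherwise. Put

$$g=\mathbb E_S[r\,\mathbf 1\{s\ge L\}\,x],\qquad g_0=\mathbb E_S[r\,\mathbf 1\{s\ge L\}],\qquad\bar x=\mathbb E[x'].$$

Suppose $B$ is heavy. For $j\ge1$, define

$$\omega_j=\frac{\pi j}{3L},\qquad h_j=re^{i\omega_js}-\mathbb E_S[re^{i\omega_js}\mid B].$$

On complex polynomials of degree at most $k$, consider the positive definite Hermitian form

$$\mathcal E(q,q')=K\,\mathbb E_S\big[\mathbf 1_B\,(\nabla q)^\top\overline{\nabla q'}\big]+e^{-k}\delta\,[q,q'].$$

Let $\psi_j$ be the unique polynomial in this space such that

$$\mathcal E(q,\psi_j)=\mathbb E_S[\mathbf 1_Bh_jq]\quad\text{for every $q$ of degree at most $k$}.\tag{4.1}$$

It is found by solving a linear system. Let $M_j$ be the real positive semidefinite matrix given by $v^\top M_jv=\delta^{-1}\mathbb E_S[\mathbf 1_B|v^\top\nabla\psi_j|^2]$ for real $v$.

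The *direction list* $\mathcal U$ contains an orthonormal basis of $\mathrm{span}(w,g,\bar x)$. If $B$ is heavy, then for each $j\le N$ it also contains the members of an orthonormal eigenbasis of $M_j$ whose eigenvalues are at least $\rho^2$.

> **Algorithm 1: Neuron search**
>
> **Input:** sample $S$, tame residual $r$, parameters $\lambda,\epsilon$.
>
> 1. Reject if (P0) fails. Create a root $(0,b,2)$ for every integer $b$ with $|b|\le\sqrt{2dn}+1$.
> 2. A node with $\delta\le\epsilon/10$ is a leaf. At every other node $(w,b,\delta)$:
>    - Run the tester of Proposition 3.2, and reject if it does.
>    - Compute $\mathcal U$.
>    - For each $e\in\{(0,0),(0,\pm1)\}\cup\{(\pm u,0):u\in\mathcal U\}$, create a child with center $(w,b)+\rho\delta e$ and scale $\delta\sqrt{1-\rho^2}$. Discard it if it is not a node.
> 3. Among the pairs $(w/\|w\|,b)$ given by the leaves, output one that maximizes $F$. If there are no leaves, output any unit vector and bias.

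We begin the analysis with some elementary bounds. Tameness gives $r^2\le2+2\,\mathbb E_{u\sim\pi}\langle u,x\rangle^2$. So under (P0) we have $\mathbb E_S[r^2]\le6$, and $F$ is $5$-Lipschitz on $\mathbb R^{d+1}$ by Cauchy–Schwarz. Since $F(0,b)=0$, this gives $\Lambda\le5$. Homogeneity gives

$$F(w,b)\le\Lambda\|w\|\le\frac\Lambda2\big(1+\|w\|^2\big)\qquad\text{for all }w,b.\tag{4.2}$$

Property (P0) also gives $\|x_i\|\le\sqrt{2dn}$. As $\mathbb E_S[r]=0$, for unit $u$ the function $b\mapsto F(u,b)$ is constant on each of the two rays $|b|\ge\sqrt{2dn}$. Hence $\Lambda$ is attained at some $\theta^*=(u^*,b^*)$ with $\|u^*\|=1$ and $|b^*|\le\sqrt{2dn}$. We fix such a maximizer.

For the next four lemmas, fix a regular node. Property (P1) with $m=0,2$, and Cauchy–Schwarz, give

$$\mathbb E_S[\mathbf 1_{I_j}|r|^p]\le C\delta,\qquad\mathbb E_S[\mathbf 1_B|r|^p]\le CL\delta\qquad(p=0,1,2).\tag{4.3}$$

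For unit $v$, property (P1) with $m=L$ and the definition of a heavy band give

$$\mathbb E\langle v,x'\rangle^L\le2LKe^L(KL)^{L/2}\le(CL)^{L/2},\qquad\text{and hence}\quad\|\bar x\|\le\sqrt{CL}\le L.\tag{4.4}$$

The first lemma replaces the ReLU by a linear function on each side of the band and a periodic function inside it. Let $\varphi$ be the $6L$-periodic function equal to $t_+$ on $[-2L,2L]$ and to $4L-t$ on $[2L,4L]$. It is $1$-Lipschitz and takes values in $[0,2L]$.

**Lemma 4.2.** *Let $\|v\|,|\beta|\le2$. Let $z=\beta+\langle v,x\rangle$ or $z=\beta+\langle v,x'\rangle$, where $x'$ is independent of the sample point $x$. Then*

$$\Big|\,\mathbb E_{x'}\mathbb E_S\Big[r\Big((s+z)_+-\mathbf 1\{s\ge L\}(s+z)-\mathbf 1_B\,\varphi(s+z)\Big)\Big]\Big|\le e^{-L}\delta.$$

*Proof.* Outside $B$, the expression multiplying $r$ has absolute value at most $(|z|-|s|)_+$. Inside $B$, its absolute value is at most $2(|s+z|-2L)_+\le2(|z|-L)_+$. In both cases it is at most $2|z|^L\max(|s|,L)^{1-L}$.

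For every strip,

$$\mathbb E_{x'}\mathbb E_S[\mathbf 1_{I_j}|r||z|^L]\le\delta(CL)^{L/2}.$$

For the first choice of $z$, this follows from Cauchy–Schwarz, (4.3), and (P1) with $m=0,2L$. For the second it follows from independence, (4.3) and (4.4). Summing over strips bounds the left side of the lemma by

$$2\delta(CL)^{L/2}\Big(2L\cdot L^{1-L}+2\sum_{a\ge L}a^{1-L}\Big)\le8L^2(C/L)^{L/2}\delta\le e^{-L}\delta.\qquad\square$$

Next we show that a node close to $\theta^*$ is nearly stationary. Say that the node *covers* $\theta^*$ if

$$\theta^*=(w,b)+\delta(v,\beta)\qquad\text{with}\quad\|v\|^2+\beta^2\le1.\tag{4.5}$$

**Lemma 4.3.** *If the node covers $\theta^*$, then $\|g-\Lambda w\|+|g_0|\le CL^2\delta$.*

*Proof.* Let $(a,a_0)\in\mathbb R^{d+1}$ be a unit vector. Apply Lemma 4.2 to $(v+a,\beta+a_0)$ and to $(v,\beta)$. By (4.3), the terms containing $\varphi$ are at most $CL^2\delta$ in absolute value. Subtracting,

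$$F\big(\theta^*+\delta(a,a_0)\big)-F(\theta^*)\ge\delta\big(\langle a,g\rangle+a_0g_0\big)-CL^2\delta^2.$$

By (4.2), the left side is at most $\Lambda(\delta\langle a,u^*\rangle+\delta^2/2)$. Hence $\langle a,g-\Lambda u^*\rangle+a_0g_0\le CL^2\delta$. Now maximize over $(a,a_0)$ and use $\|u^*-w\|\le\delta$. $\square$

The third lemma shows that resampling a direction inside the band has little effect unless that direction correlates with the list.

**Lemma 4.4.** *The list $\mathcal U$ has at most $3+CNL/\rho^2$ elements. Suppose that $\|v\|\le1$ and $|\langle v,u\rangle|<\rho$ for every $u\in\mathcal U$. Then for every $\beta$, the quantity*

$$T=\mathbb E_{x'}\mathbb E_S\Big[\mathbf 1_B\,r\,\big(\varphi(s+\beta+\langle v,x\rangle)-\varphi(s+\beta+\langle v,x'\rangle)\big)\Big]$$

*satisfies $|T|\le C\lambda\delta/L$.*

*Proof.* If $B$ is not heavy, then $|\mathcal U|\le3$. Cauchy–Schwarz and (4.3) give $|T|\le2L\sqrt{e^{-L}\delta}\sqrt{CL\delta}\le\lambda\delta/L$. Assume from now on that $B$ is heavy.

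*The matrices have small trace.* We have $\mathbb E_S[\mathbf 1_Bh_j]=0$ and $\mathbb E_S[\mathbf 1_B|h_j|^2]\le\mathbb E_S[\mathbf 1_Br^2]\le CL\delta$. Take $q=\psi_j$ in (4.1), and let $c$ be the minimizing constant in (P2). Then

$$\mathcal E(\psi_j,\psi_j)=\mathbb E_S[\mathbf 1_Bh_j(\psi_j-c)]\le\sqrt{CL\delta}\,\sqrt{\mathcal E(\psi_j,\psi_j)}.$$

Therefore $\mathcal E(\psi_j,\psi_j)\le CL\delta$ and $\operatorname{tr}M_j\le CL$. This proves the bound on $|\mathcal U|$. Splitting the eigenvalues of $M_j$ at $\rho^2$ also gives

$$v^\top M_jv\le\rho^2\operatorname{tr}M_j+\rho^2\le CL\rho^2\qquad(j\le N).\tag{4.6}$$

*Reduction to single frequencies.* On one period, $\varphi''$ consists of three point masses of total variation $4$. So $\varphi(t)=\sum_{j\in\mathbb Z}\hat\varphi_je^{i\omega_jt}$, where $\omega_j=\pi j/(3L)$ and $|\hat\varphi_j|\le4/(6L\omega_j^2)\le L/j^2$ for $j\neq0$. The constant term cancels in $T$. Since $x'$ has the law of $x$ conditioned on $B$,

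$$T=2\operatorname{Re}\sum_{j\ge1}\hat\varphi_je^{i\omega_j\beta}\,T_j,\qquad T_j=\mathbb E_S\big[\mathbf 1_Bh_je^{i\omega_j\langle v,x\rangle}\big].$$

For every $j$, Cauchy–Schwarz gives $|T_j|\le CL\delta$.

*Low frequencies.* Fix $j\le N$ and put $\omega=\omega_j$, so that $\omega^2\le4k/L^2$. Let $q$ and $q^-$ be the Taylor polynomials of $e^{i\omega\langle v,x\rangle}$ at $0$ of degrees $k$ and $k-1$. With $\Xi=|\omega\langle v,x\rangle|^k/k!$, we have

$$|e^{i\omega\langle v,x\rangle}-q|\le2\Xi,\qquad|q^-|\le1+\Xi,\qquad\nabla q=i\omega\,q^-v.$$

By (P1) with $m=2k$ and the bound $k!\ge(k/e)^k$,

$$\mathbb E_S[\mathbf 1_B\Xi^2]\le2LK\delta\,(2Ke^2\omega^2/k)^k\le CL\delta\,e^{-k}.$$

The coefficient of $x^\alpha$ in $q$ is $(i\omega)^{|\alpha|}v^\alpha/\alpha!$. Hence

$$[q,q]\le\sum_\alpha\frac{\omega^{2|\alpha|}v^{2\alpha}}{\alpha!}=e^{\omega^2\|v\|^2}\le e^{k/2}.$$

Replacing the exponential in $T_j$ by $q$ changes it by at most $CL\delta e^{-k/2}$. By (4.1), what remains is $\mathcal E(q,\psi_j)$. Apply Cauchy–Schwarz to each of its two terms, and then use (4.6):

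$$|\mathcal E(q,\psi_j)|\le K\omega\sqrt{CL\delta}\sqrt{\delta\,v^\top M_jv}+\sqrt{e^{-k}\delta\,[q,q]}\sqrt{\mathcal E(\psi_j,\psi_j)}\le C\delta\big(\omega L\rho+Le^{-k/4}\big).$$

Thus $|T_j|\le C\delta(j\rho+Le^{-k/4})$ for $j\le N$.

*Summing.* Combining the bounds for $j\le N$ and $j>N$,

$$|T|\le C\delta\big(L\rho\log(eN)+L^2e^{-k/4}+L^2/N\big).$$

By (3.1), $\log(eN)\le L$ and $e^{-k/4}\le C/N$. So each of the three terms in parentheses is at most $C\lambda/L$. $\square$

We can now prove the main structural lemma. Its proof compares $\theta^*$ with neurons that have weight $w$ and a random bias.

**Lemma 4.5.** *Suppose that $\Lambda\ge\lambda$ and the node covers $\theta^*$, with $(v,\beta)$ as in (4.5). Then either $\|v\|\le1/2$, or $|\langle v,u\rangle|\ge\rho$ for some $u\in\mathcal U$.*

*Proof.* Assume $|\langle v,u\rangle|<\rho$ for all $u\in\mathcal U$, and set

$$\Delta=F(\theta^*)-\mathbb E_{x'}F\big(w,\ b^*+\delta\langle v,x'\rangle\big).$$

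By (4.2) and $\|w+\delta v\|=1$,

$$\Delta\ge\frac\Lambda2\big(1-\|w\|^2\big)=\Lambda\delta\langle v,w\rangle+\frac\Lambda2\delta^2\|v\|^2.$$

The two preactivations in $\Delta$ are $\delta(s+\beta+\langle v,x\rangle)$ and $\delta(s+\beta+\langle v,x'\rangle)$. Applying Lemma 4.2 to both gives

$$\Delta/\delta\le\langle v,g\rangle-g_0\langle v,\bar x\rangle+T+2e^{-L}\delta.$$

Together these inequalities yield

$$\frac\lambda2\,\delta\|v\|^2\le\langle v,\ g-\Lambda w-g_0\bar x\rangle+T+2e^{-L}\delta.$$

The vector $g-\Lambda w-g_0\bar x$ lies in $\mathrm{span}(w,g,\bar x)$. Its norm is at most $CL^3\delta$, by Lemma 4.3 and (4.4). The projection of $v$ onto this span has norm at most $\sqrt3\rho$. So the inner product is at most $CL^3\rho\delta=C\lambda\delta/L$.

By Lemma 4.4 and the choice of $L$, the other two terms obey the same bound. Hence $\|v\|^2\le C/L\le1/4$. $\square$

*Proof of Theorem 4.1.* Part (b) is Proposition 3.2 with $\delta_0=\epsilon/10$, since $k=\tilde O(1/\lambda^2)$.

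For the running time, note that only regular nodes are expanded. By Lemma 4.4, each has $\mathrm{poly}(1/\lambda)$ children. There are $O(\sqrt{dn})$ roots and the depth is $O(\rho^{-2}\log(1/\epsilon))$. So there are at most $\sqrt{dn}\,(1/\epsilon)^{\tilde O(1/\lambda^2)}$ nodes, and each takes time $\mathrm{poly}(n,(dk)^k,1/\epsilon)$.

For (a), some root covers $\theta^*$. We claim that every expanded node covering $\theta^*$ has a child that covers it. Let $\xi=(v,\beta)$ be as in (4.5). If some move $e$ in Step 2 has $\langle\xi,e\rangle\ge\rho$, then

$$\|\xi-\rho e\|^2\le1-2\rho^2+\rho^2=1-\rho^2.$$

Otherwise $|\beta|<\rho$, and Lemma 4.5 gives $\|v\|\le1/2$. Then $\|\xi\|^2\le1/4+\rho^2\le1-\rho^2$, so $e=0$ works. In either case the child covers $\theta^*$. It is not discarded, because $\|u^*\|=1$.

Thus some leaf has its center within $\epsilon/10$ of $\theta^*$. Normalizing $w$ at most doubles this bound, and $F$ is $5$-Lipschitz. So the output satisfies $F(u,b)\ge\Lambda-\epsilon$. $\square$

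## 5 Training networks with weight decay

We now use the neuron search to minimize (1.1).

**Theorem 5.1** (Certified training). *Let $p=2$ for the Lipschitz losses and $p=4$ for the square loss. There is an algorithm that, given any $S$, $\lambda$ and $\epsilon$, runs in time $\mathrm{poly}(n)(d/\epsilon)^{\tilde O(1/\lambda^p)}$. It either rejects or outputs a network $f$ of width $\mathrm{poly}(1/(\lambda\epsilon))$.*

*(a) (Soundness.) If it outputs $f$, then $J_S(f)\le\mathsf{opt}(S)+\epsilon$.*

*(b) (Completeness.) If the inputs are $n\ge d^{\tilde O(1/\lambda^p)}/\epsilon^2$ independent draws from an isotropic $\kappa$-strongly log-concave distribution, then with probability at least $0.99$ it does not reject for any choice of labels.*

The outer loop is the usual conditional gradient method [BLV+05, Bac17]. We give the details to verify that its residuals are tame, and that it needs no accuracy when $\Lambda$ is small.

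*Proof.* Reject if (P0) fails. Put $A=1/\lambda$. Since $J_S(0)\le1$, only networks with $R(f)\le A$ matter. Every network satisfies

$$|f(x)-f(0)|\le\sum_j|a_j||\langle w_j,x\rangle|,\qquad\text{so}\qquad\mathbb E_S[(f-f(0))^2]\le2R(f)^2.\tag{5.1}$$

*Bounding the mean.* Let $H=24A^2/\epsilon$ and $\mathcal N=\{f:R(f)\le A,\ |\mathbb E_Sf|\le H\}$. We claim that $\inf_{\mathcal N}J_S\le\mathsf{opt}(S)+\epsilon/4$.

For the square loss, the best output bias makes $\mathbb E_Sf=\mathbb E_Sy$, so the claim is immediate. For a Lipschitz loss, suppose $R(f)\le A$ and $\mathbb E_Sf>H$; the negative case is symmetric. With $t=H/2\ge1$, each of the three losses satisfies

$$\ell(t,y)\le\ell(f(x),y)+e^{-t}+(t-f(x))_+.$$

Also $\mathbb E_S(t-f)_+\le\mathrm{Var}_S(f)/t\le2A^2/t$. So the constant network $t\in\mathcal N$ has objective at most $J_S(f)+3A^2/t=J_S(f)+\epsilon/4$.

*Smoothing.* Replace a Lipschitz loss by its Moreau envelope $\tilde\ell(t,y)=\min_{t'}\{\ell(t',y)+(t-t')^2/\epsilon\}$. It is nonnegative, convex, $1$-Lipschitz and $(2/\epsilon)$-smooth, and $\ell-\epsilon/4\le\tilde\ell\le\ell$. For the square loss take $\tilde\ell=\ell$. It suffices to minimize the resulting objective $\tilde J$ over $\mathcal N$ to within $\epsilon/2$.

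*One iteration.* Given $f\in\mathcal N$, let $z_i=-\tilde\ell'(f(x_i),y_i)$. The vectors $\pm(z-\mathbb E_Sz)/\Gamma$ are tame for a suitable $\Gamma$. For a Lipschitz loss, $\Gamma=2$ works. For the square loss, (5.1) gives

$$|z_i-\mathbb E_Sz|\le2+\sqrt2A+\sum_j|a_j||\langle w_j,x_i\rangle|,$$

so $\Gamma=2+2A$ works. Run Algorithm 1 on both vectors with threshold $\lambda/\Gamma$ and accuracy $\epsilon/(4A\Gamma)$. Reject if either run does.

Call $\pm(\langle u,x\rangle+b)_+$ with $\|u\|=1$, minus its sample mean, an *atom*. Let $\Lambda^*$ be the maximum of $\mathbb E_S[z\nu]$ over atoms $\nu$. By Theorem 4.1(a), the better atom $\nu$ from the two runs satisfies

$$(\mathbb E_S[z\nu]-\lambda)_+\ge(\Lambda^*-\lambda)_+-\frac{\epsilon}{4A}.$$

If $\Lambda^*<\lambda$, this inequality holds for any atom.

Let $h=H\operatorname{sign}(\mathbb E_Sz)+A\nu\cdot\mathbf 1\{\mathbb E_S[z\nu]>\lambda\}$, which belongs to $\mathcal N$. Every $f'\in\mathcal N$ is its mean plus a nonnegative combination of atoms of total weight $R(f')$. Therefore

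$$\mathbb E_S[zf']-\lambda R(f')\le H|\mathbb E_Sz|+A(\Lambda^*-\lambda)_+\le\mathbb E_S[zh]-\lambda R(h)+\epsilon/4.\tag{5.2}$$

Set $Q=(4H^2+8A^2)/\epsilon$ and $\gamma=\epsilon/(8Q)$. The next iterate is $f^+=(1-\gamma)f+\gamma h\in\mathcal N$.

*Convergence.* Smoothness and convexity give, for every $f'\in\mathcal N$,

$$\tilde J(f^+)\le\tilde J(f)-\gamma\big(\mathbb E_S[z(h-f)]-\lambda R(h)+\lambda R(f)\big)+\gamma^2Q,$$

$$\tilde J(f)-\tilde J(f')\le\mathbb E_S[z(f'-f)]-\lambda R(f')+\lambda R(f).$$

By (5.2), the gap $G=\tilde J(f)-\inf_{\mathcal N}\tilde J$ satisfies $G^+\le(1-\gamma)G+3\gamma\epsilon/8$. Start from $f=0$, where $G\le1$. After $\lceil\gamma^{-1}\log(8/\epsilon)\rceil$ iterations we have $G\le\epsilon/2$, which proves (a). Each iteration adds at most one unit.

All calls to Algorithm 1 use the same inputs $x_i$ and the same parameters, with threshold $\lambda/\Gamma=\Theta(\lambda^{p/2})$. So the running time and part (b) follow from Theorem 4.1. $\square$

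**Corollary 5.2.** *Let $D$ be any distribution on labeled examples whose input marginal is isotropic and $\kappa$-strongly log-concave. Using $d^{\tilde O(1/\lambda^p)}\mathrm{poly}(1/\epsilon)$ samples and time $(d/\epsilon)^{\tilde O(1/\lambda^p)}$, one can find a network with $J_D(f)\le\mathsf{opt}(D)+\epsilon$ with probability at least $0.98$.*

*Proof.* Let $\mathcal N'=\{f:R(f)\le A,\ |f(0)|\le H+2A\}$. By (5.1), it contains the output of Theorem 5.1. The argument bounding the mean also applies to $D$, so $\inf_{\mathcal N'}J_D\le\mathsf{opt}(D)+\epsilon/4$.

On the values that $\mathcal N'$ takes at $x$, the loss has Lipschitz constant at most $G(x)=1+H+2A+A\|x\|$. Symmetrization, contraction and convexity reduce $\mathbb E\sup_{\mathcal N'}|J_S-J_D|$ to Rademacher averages of $\ell(0,y)$, of $G$, and of the functions

$$G(x)\big((\langle u,x\rangle+b)_+-b_+\big),\qquad\|u\|=1.$$

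These functions form a VC-subgraph class of index $O(d)$ with envelope $G(x)\|x\|$. Fact 2.4 therefore gives $\mathbb E\sup_{\mathcal N'}|J_S-J_D|\le\mathrm{poly}(d,1/\lambda,1/\epsilon)/\sqrt n$. Apply Markov's inequality and Theorem 5.1, and rescale $\epsilon$. $\square$

**Remark 5.3** (Relative error). For the square loss, let $\sigma^2=\mathrm{Var}_S(y)$. By (5.1),

$$J_S(f)\ge\tfrac12\big(\sigma-\sqrt2R(f)\big)_+^2+\lambda R(f).$$

If $\sigma\le\lambda/\sqrt2$, the right side is at least $\sigma^2/2$, so the constant $\mathbb E_Sy$ is exactly optimal. Otherwise $\mathsf{opt}(S)\ge\lambda^2/4$. Running Theorem 5.1 with accuracy $\epsilon\lambda^2/4$ then gives $J_S(f)\le(1+\epsilon)\,\mathsf{opt}(S)$.

## 6 Statistical query lower bounds

A statistical query algorithm with tolerance $\tau$ accesses $D$ by submitting functions $q:\mathbb R^d\times\{\pm1\}\to[-1,1]$. For each one it receives a number within $\tau$ of $\mathbb E_D[q]$.

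**Theorem 6.1.** *Let $\ell$ be the logistic or square loss, and let $d\ge10$. There is an absolute constant $c_0>0$ for which the conclusion below holds in each of these settings:*

*(a) networks are as in (1.1), and $d\le c_0/\lambda^2$;*

*(b) networks have no biases, meaning $c=b_j=0$, and $\lambda=1/20$.*

*Let $\epsilon$ be sufficiently small in terms of $d$ and $\lambda$. Suppose a statistical query algorithm outputs, with probability at least $2/3$, a network with $J_D(f)\le\mathsf{opt}(D)+\epsilon$ for every $D$ on $\mathbb R^d\times\{\pm1\}$ with standard Gaussian inputs. Then it makes more than $\epsilon^{-d/15}$ queries or uses tolerance less than $\epsilon^{d/15}$.*

Taking $d=\lfloor c_0/\lambda^2\rfloor$ in (a) rules out complexity $(d/\epsilon)^{o(1/\lambda^2)}$. Taking $d$ to be a large constant in (b) rules out every polynomial in $d$ and $1/\epsilon$.

The proof starts from a rotation-invariant instance in which every direction is equally good for a new neuron. It then hides a small advantage in one direction. In this section, $(\cdot,\cdot)$ and $\|\cdot\|_2$ refer to Gaussian $L^2$. Asymptotic notation may hide dependence on $d$ and $\lambda$.

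For $y\in\{\pm1\}$, both losses have the form $\ell(t,y)=\Psi(t)-\alpha yt$, with $0<\Psi''\le1$ and $\Psi'(0)=0$. For the logistic loss, $\Psi(t)=\log(2\cosh(t/2))$ and $\alpha=1/2$. For the square loss, $\Psi(t)=(t^2+1)/2$ and $\alpha=1$.

Define $D_0$ by $\mathbb E[y\mid x]=p_0(x)$. In setting (a), take $p_0(x)=\frac12\operatorname{sign}(\|x\|-M)$, where $M$ is the median of $\|x\|$. In setting (b), take $p_0=1/2$.

Let $\mathcal K$ be the closed convex hull in $L^2$ of the functions $\pm(\langle u,x\rangle+b)_+$ with $\|u\|=1$. In (a) we center these functions, and in (b) we take $b=0$. Then $\mathcal K$ is bounded. Let

$$\mathcal C=\{(c+tg,\,t):\ t\ge0,\ g\in\mathcal K\},$$

where $c$ is arbitrary in (a) and zero in (b). This is a closed convex cone. By approximation with finite networks, $\mathsf{opt}(D)$ is the infimum over $\mathcal C$ of $\bar J_D(f,t)=\mathbb E_D[\ell(f(x),y)]+\lambda t$.

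**Lemma 6.2.** *The function $\bar J_{D_0}$ has a minimizer $(f_0,t_0)$ on $\mathcal C$ with $f_0$ rotation invariant. There are a sign $\sigma$ and a real $b$, with $b=0$ in setting (b), such that $\nu_v=\sigma(\langle v,x\rangle+b)_+$ satisfies*

$$\bar J_{D_0}(f_0+t\nu_v,\ t_0+t)\le\mathsf{opt}(D_0)+O(t^2)$$

*for all unit vectors $v$ and all $t\ge0$.*

*Proof.* The function $\bar J_{D_0}$ is convex and continuous. Its sublevel sets in $\mathcal C$ are bounded: the penalty bounds $t$, and the loss bounds $c$ because each label has conditional probability at least $1/4$. So a minimizer exists by weak compactness. Strict convexity of $\Psi$ makes $f_0$ unique, and hence rotation invariant.

Let $r=\alpha p_0-\Psi'(f_0)$, which is also rotation invariant. First-order optimality gives $\sup_{g\in\mathcal K}(r,g)\le\lambda$, with equality if $t_0>0$. In setting (a) it also gives $\mathbb E[r]=0$.

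Suppose $t_0=0$. Then $f_0$ is constant, and $r=\alpha p_0$ in both settings. In (b),

$$(r,\langle u,x\rangle_+)=\frac{\alpha}{2\sqrt{2\pi}}>\frac1{20}.$$

In (a), independence of $\|x\|$ and $x/\|x\|$ gives

$$(r,\langle u,x\rangle_+)=\frac\alpha2\,\mathbb E\big|\|x\|-M\big|\cdot\mathbb E\big\langle u,x/\|x\|\big\rangle_+\ge\frac{c'}{\sqrt d}.$$

Here $c'>0$ is absolute, because the density of $\|x\|$ is bounded by an absolute constant. The right side exceeds $\lambda$ when $c_0$ is small. Both cases contradict optimality. So $t_0>0$ and the supremum equals $\lambda$.

The value $(r,(\langle v,x\rangle+b)_+)$ does not depend on the unit vector $v$ and is continuous in $b$. In setting (a), it tends to $0$ as $b\to\pm\infty$, since $r$ is orthogonal to all affine functions. So in both settings there are $\sigma$ and $b$ with $(r,\nu_v)=\lambda$ for every $v$. The linear term in $t$ therefore vanishes, and $\Psi''\le1$ bounds the remainder by $t^2\|\nu_v\|_2^2/2$. $\square$

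*Proof of Theorem 6.1.* For a large frequency $\omega$ and a unit vector $v$, put

$$h_v(x)=-\frac\sigma2\cos\big(\omega(\langle v,x\rangle+b)\big).$$

Define $D_v$ by $\mathbb E[y\mid x]=p_0(x)+h_v(x)$. Then $\bar J_{D_v}(f,t)=\bar J_{D_0}(f,t)-\alpha(h_v,f)$.

*The perturbations are nearly orthogonal.* The Gaussian characteristic function gives

$$|(h_v,h_{v'})|\le e^{-\omega^2\|v-v'\|^2/2}+e^{-\omega^2\|v+v'\|^2/2}.$$

The average of the right side over uniform $v'$ is $O(\omega^{1-d})$. By Schur's test applied to this Gram kernel, every $q\in L^2$ satisfies

$$\mathbb E_v\big[(h_v,q)^2\big]\le O(\omega^{1-d})\,\|q\|_2^2.\tag{6.1}$$

Since $(h_v,f_0)$ does not depend on $v$, and $d\ge10$, it follows that $|(h_v,f_0)|=o(\omega^{-4})$.

*Each perturbation lowers the optimum.* Let $\phi$ be the standard normal density. Two integrations by parts and the Riemann–Lebesgue lemma give

$$(h_v,\nu_v)=-\frac12\int_0^\infty t\,\phi(t-b)\cos(\omega t)\,dt=\frac{\phi(b)+o(1)}{2\omega^2}.$$

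Apply Lemma 6.2 with $t$ a small constant times $\omega^{-2}$. For some $c_1=c_1(d,\lambda)>0$, all large $\omega$ and all $v$,

$$\mathsf{opt}(D_v)\le\mathsf{opt}(D_0)-3c_1\omega^{-4}.$$

Choose $\omega$ so that $\epsilon=c_1\omega^{-4}$.

Suppose a network $f$ is $\epsilon$-optimal for $D_v$. Since $J_{D_0}(f)\ge\mathsf{opt}(D_0)$, we must have $(h_v,f)\ge2\epsilon$. We also have $\|f\|_2=O(1)$. Indeed, $J_{D_v}(f)\le1$ bounds $R(f)$, and hence the variance of $f$. For large $\omega$, each label has probability at least $1/8$ under $D_v$, so the bounded loss and Chebyshev's inequality bound the mean of $f$.

By (6.1) and Markov's inequality, any fixed network is therefore $\epsilon$-optimal for at most an $O(\omega^{1-d}/\epsilon^2)=o(1)$ fraction of directions $v$.

*Queries do not reveal the direction.* Suppose the algorithm makes at most $1/\tau$ queries of tolerance at least $\tau=\epsilon^{d/15}$. Fix its random choices, and answer every query by its expectation under $D_0$. This fixes the queries and the output. For each query $q$,

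$$\mathbb E_{D_v}[q]-\mathbb E_{D_0}[q]=\Big(h_v,\ \tfrac12\big(q(\cdot,1)-q(\cdot,-1)\big)\Big).$$

By (6.1) and a union bound, the fraction of $v$ for which some answer is invalid is

$$O(\omega^{1-d}/\tau^3)=O\big(\epsilon^{(d-1)/4-d/5}\big)=o(1).$$

For $D_v$, use the oracle that returns the $D_0$ answer whenever that answer is valid. Against these oracles, the algorithm's success probability averaged over $v$ is $o(1)$, a contradiction. $\square$

## A Proofs for Section 3

### A.1 Proof of Proposition 3.2

**The tester.** Property (P0) is an eigenvalue check. So is (P2), since both sides are quadratic forms in the coefficients of $q$.

For (P1), at most $n$ strips contain sample points, and the case $m=0$ is checked by counting. For each such strip and each even $m$ with $2\le m\le2k$, let $t_{j,m}$ be the least $t$ for which

$$t\|v\|^m-\mathbb E_S[\mathbf 1_{I_j}\langle v,x\rangle^m]$$

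is a sum of squares in $v$. By semidefinite programming, the tester computes a number in $[t_{j,m},t_{j,m}+\delta]$. It requires this number to be at most $K\delta(Km)^{m/2}$.

The tester accepts if all checks pass, in which case the node is regular. All matrices have size $d^{O(k)}$, which gives the running time. It remains to prove acceptance when the inputs are drawn from an isotropic $\kappa$-strongly log-concave distribution $\mu$. Below, constants depend only on $\kappa$, and $K$ is chosen after $C_0$ and $C_2$.

**Population moments in a strip.** Let $p$ be the density of a two-dimensional marginal of $\mu$, and let $z_0$ be its mode. By Fact 2.2,

$$p(z)\le p(z_0)\,e^{-\|z-z_0\|^2/(2\kappa^2)},\qquad p(z_0)=O(1).$$

The mean is zero, so $\|z_0\|\le\int\|z-z_0\|p(z)\,dz=O(1)$. Thus $p(z)\le C_1e^{-\|z\|^2/C_1}$ for some constant $C_1$. It follows that

$$\|z\|^mp(z)\le C_1(C_1m)^{m/2}e^{-\|z\|^2/(2C_1)}.$$

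Fix a node and a unit vector $v$, and project onto a plane containing $w$ and $v$. If $\|w\|\ge1/2$, each strip has width at most $2\delta$, and we integrate the last bound over the strip. Otherwise $\delta>1/2$, and we integrate over the whole plane. In both cases, for some constant $C_0$,

$$\mathbb E_\mu[\mathbf 1_{I_j}|\langle v,x\rangle|^m]\le C_0\delta\,(C_0m)^{m/2}\qquad(m=0\text{ or }m\ge1).\tag{A.1}$$

**Uniform convergence.** Let $\zeta=\delta_0(dk)^{-C'k}$ for a sufficiently large constant $C'$. Call the inverse image of an interval under an affine function a *slab*. All strips and bands are slabs, as is $\mathbb R^d$.

For a fixed multi-index $\alpha$, the functions $\mathbf 1_I(x)\,x^\alpha$ over slabs $I$ form a VC-subgraph class of index $O(d)$. When $|\alpha|\le2k$, its envelope $|x^\alpha|$ has $L^2$ norm $k^{O(k)}$, by Hölder's inequality and the density bound above. Apply Fact 2.4, Markov's inequality, and a union bound over $\alpha$. For $n\ge(dk)^{O(k)}/\delta_0^2$, with probability at least $0.99$,

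$$\big|\mathbb E_S[\mathbf 1_Ix^\alpha]-\mathbb E_\mu[\mathbf 1_Ix^\alpha]\big|\le\zeta\qquad\text{for all slabs $I$ and all }|\alpha|\le2k.\tag{A.2}$$

Assume (A.2), and fix any node with $\delta\ge\delta_0$. Property (P0) holds because $d\zeta\le1$.

**The checks for (P1) pass.** The case $m=0$ follows from (A.1) and (A.2). For $m\ge2$, restrict $\mu$ to $I_j$ and divide by $C_0\delta$. This measure has mass at most $1$. Put the remaining mass at the origin, and multiply by an independent random sign.

By (A.1), the resulting centered distribution satisfies the hypothesis of Fact 2.3 with $\sigma=\sqrt{C_0}$. Hence, for some constant $C_2$,

$$C_0\delta(C_2m)^{m/2}\|v\|^m-\mathbb E_\mu[\mathbf 1_{I_j}\langle v,x\rangle^m]$$

is a sum of squares.

The empirical and population moment polynomials differ by $(v^{\otimes m/2})^\top E\,v^{\otimes m/2}$, where $E$ is a symmetric matrix with entries at most $\zeta$ in absolute value. Thus $d^{m/2}\zeta I-E\succeq0$, and

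$$t_{j,m}\le C_0\delta(C_2m)^{m/2}+d^{m/2}\zeta.$$

Since $d^{m/2}\zeta\le\delta$, the check passes when $K$ is large enough in terms of $C_0$ and $C_2$.

**The check for (P2) passes.** Suppose $B$ is heavy. By (A.2), $\mu(B)\ge e^{-L}\delta/2$. Let $q$ be a real polynomial of degree at most $k$ with $[q,q]=1$, and put $c=\mathbb E_\mu[q\mid B]$. Cauchy–Schwarz, Hölder's inequality and (A.1) give

$$c^2\le\frac1{\mu(B)}\sum_{|\alpha|\le k}\mathbb E_\mu[\mathbf 1_Bx^{2\alpha}]\le(dk)^{O(k)}.$$

So the coefficients of $(q-c)^2$ and of $\|\nabla q\|^2$ have $\ell_1$ norm $(dk)^{O(k)}$, with an implied constant independent of $C'$.

The band is convex, so Fact 2.2 gives

$$\mathbb E_\mu[\mathbf 1_B(q-c)^2]\le\kappa^2\,\mathbb E_\mu[\mathbf 1_B\|\nabla q\|^2].$$

Transferring both sides to the sample by (A.2),

$$\mathbb E_S[\mathbf 1_B(q-c)^2]\le\kappa^2\,\mathbb E_S[\mathbf 1_B\|\nabla q\|^2]+(dk)^{O(k)}\zeta.$$

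For large $C'$, the last term is at most $e^{-k}\delta$. Taking $K\ge\kappa^2$ proves (P2). $\square$
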